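\documentclass[11pt]{amsart}
\usepackage{amssymb, amsfonts, amsmath, amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\lspan}{span}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\End}{End}

\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\CC}{\mathbb C}
\newcommand{\FF}{\mathbb F}
\newcommand{\HH}{\mathbb H}
\newcommand{\PP}{\mathbb P}
\newcommand{\UU}{\mathcal U}
\newcommand{\DD}{\mathcal D}

\begin{document}

\title[Five orthonormal bases reproduce any frame in $\ell_2$]{Five Orthonormal Bases Reproduce the Intensities of Any Frame in $\ell_2$}
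\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Phase retrieval asks what the intensities $|\langle x,x_i\rangle|^2$ say about $x$. Working in real or complex $\ell_2$, we
\begin{enumerate}
\item find, for every frame, five orthonormal bases such that each intensity of the frame is a finite linear combination of intensities of the bases, where no basis vector is used twice and the coefficients are bounded by a universal multiple of the upper frame bound,
\item give a Parseval frame for which four bases cannot do this, even if the coefficients may be unbounded and each basis vector may be used finitely many times,
\item show that five is also the exact number of projection valued measures, each multiplied by a bounded self-adjoint operator commuting with it, needed to add up to an arbitrary positive operator valued measure on a standard Borel space.
\end{enumerate}
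In particular, uniqueness of recovery, and every stability estimate in terms of the $\ell_1$ distance between intensities, pass from any frame in $\ell_2$ to a union of five orthonormal bases.
\end{abstract}

\maketitle

\section{Introduction}

Since the frame theoretic study of phase retrieval began in \cite{BCE}, one of its main questions has been how few measurements are needed. In infinite dimensions there is no point in counting vectors, so one counts bases. Botelho-Andrade, Casazza, Cheng, Haas and Tran \cite{BCCHT} do phase retrieval in real $\ell_2$ with three Riesz sequences, and they ask whether two Riesz bases are enough. That question has a short answer (Remark \ref{two}), but behind it lies a larger one. A frame may determine vectors, or operators, or only some of them, and it may do so with better or worse stability. Is any of this lost if we must measure with a fixed number of bases? We will show:
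\begin{enumerate}
\item Five orthonormal bases can reproduce the intensities of any given frame in $\ell_2$, by an exact linear formula with bounded coefficients;
\item For formulas of this type, five cannot be replaced by four;
\item The number is again five for general quantum measurements.
\end{enumerate}

In what follows, $\FF$ is $\RR$ or $\CC$, $\HH=\ell_2$ over $\FF$, and $\{e_n\}_{n=1}^\infty$ is its unit vector basis. Inner products are linear in the first variable.

\begin{definition}
A sequence $\{x_i\}_{i=1}^\infty$ in $\HH$ is a {\bf Bessel sequence} with bound $B$ if $\sum_i|\langle x,x_i\rangle|^2\le B\|x\|^2$ for all $x$. It is a {\bf frame} if this sum is also at least $A\|x\|^2$ for some $A>0$, and a {\bf Parseval frame} if we can take $A=B=1$. It does {\bf phase retrieval} if the {\bf intensities} $|\langle x,x_i\rangle|^2$ determine every $x$ up to a scalar of modulus one.
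\end{definition}

The next definition is the subject of the paper.

\begin{definition}\label{rep}
Orthonormal bases $\UU_1,\ldots,\UU_m$ of $\HH$ {\bf reproduce} $\{x_i\}_{i=1}^\infty$ if there are finite sets $\UU_{ji}\subset\UU_j$, with each vector of $\UU_j$ lying in $\UU_{ji}$ for only finitely many $i$, and real numbers $c_{ji}(u)$ so that
\begin{equation}\label{formula}
|\langle x,x_i\rangle|^2=\sum_{j=1}^m\ \sum_{u\in\UU_{ji}}c_{ji}(u)\,|\langle x,u\rangle|^2,\quad\mbox{for all }x\in\HH,\ i\in\NN.
\end{equation}
They reproduce it {\bf disjointly} if for each $j$ the sets $\UU_{j1},\UU_{j2},\ldots$ are pairwise disjoint.
\end{definition}

So the intensities of the sequence are obtained from those of the bases by a matrix with finitely many non-zero entries in each row and column.

\begin{theorem}\label{A}
There is a universal constant $C$ such that:
\begin{enumerate}
\item Every Bessel sequence in $\HH$ with bound $B$ is reproduced disjointly by five orthonormal bases, with $|c_{ji}(u)|\le CB$ for all $j,i,u$.
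\item There is a Parseval frame for $\HH$ which is not reproduced by any four orthonormal bases, disjointly or not, whatever the size of the coefficients.
\end{enumerate}
\end{theorem}

Nothing like (1) holds in finite dimensions. The intensities of $m$ orthonormal bases of $\FF^n$ span a space of quadratic forms of dimension at most $mn$, while those of a frame can span a space of dimension at least $n(n+1)/2$. So the number of bases would have to grow with $n$.

We also treat measurements with a continuum of outcomes.

\begin{definition}
A {\bf positive operator valued measure} (POVM) on a standard Borel space $\Omega$ is a weakly countably additive map $M$ from the Borel sets to the positive operators on $\HH$ with $M(\Omega)=I$. It is a {\bf projection valued measure} (PVM) if its values are projections. We call $M$ a {\bf weighted sum of $m$ PVMs} if
\[ M(S)=\sum_{j=1}^mC_jE_j(S),\quad\mbox{for all Borel sets }S,\]
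where $E_j$ is a PVM on $\Omega$ acting on the same space $\HH$, and $C_j$ is a bounded self-adjoint operator commuting with every $E_j(S)$.
\end{definition}

Since $C_j$ and $E_j$ commute, together they form a single projective measurement, which returns a point of $\Omega$ and a real weight.

\begin{theorem}\label{B}
There is a universal finite set $\mathcal W\subset\RR$ such that:
\begin{enumerate}
\item Every POVM on a standard Borel space, acting on $\HH$, is a weighted sum of five PVMs, with the spectra of $C_1,\ldots,C_5$ contained in $\mathcal W$.
\item There is such a POVM which is not a weighted sum of four PVMs, for any bounded weights.
\end{enumerate}
\end{theorem}

The model for these statements is Casazza's theorem \cite{C} that every frame is a multiple of a sum of three orthonormal bases, and that two do not always suffice. That representation is linear in $x$, so it cannot be used once the phases are lost. Theorem \ref{A} is its quadratic counterpart.

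The closest work on phase retrieval is by Liehr, Omer, Pineau and Taylor \cite{LOPT}. They show that on a separable non-atomic $L^2$ space two unitary operators can determine all pure states, that three can do so with uniform stability, and that two cannot. Their measurements are built for one task, while ours must reproduce a prescribed measurement. For $\ell_2$, it is shown in \cite{CHST} that two orthonormal bases never do complex phase retrieval, and in \cite{CCD} that no frame does phase retrieval with uniform stability. Naimark's theorem realizes a POVM by one PVM, but on a larger space. Simulation without enlarging the space, by random mixtures of projective measurements, is studied in finite dimensions in \cite{OGWA}.

The step from four to five is familiar from the theory of systems of subspaces \cite{GP} and from sums of projections \cite{KRS}. We use no theorem from there, but the basic example of \cite{GP}, four lines in a plane, appears in both halves of our argument.

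\section{A Finite Dimensional Construction}

Let $K=K_1\oplus\cdots\oplus K_5$ be an orthogonal sum of finite dimensional real Hilbert spaces, which we call the {\bf blocks}. A {\bf block form} is a bilinear form on $K$, not necessarily symmetric, of the shape
\[ b(\xi,\eta)=\sum_{j=1}^5b_j(\xi_j,\eta_j).\]
We need a subspace on which, up to scalars, exactly one block form vanishes.

\begin{proposition}\label{gadget}
There are such a space $K$, a non-degenerate symmetric block form $Q$, a subspace $R\subset K$, and vectors $f_1,f_2,f_3,g_1,g_2,g_3\in K$ satisfying:
\begin{enumerate}
\item $Q$ vanishes on $R\times R$.
\item The six vectors are $Q$-orthogonal to $R$ and to each other, $Q(f_k,f_k)=1$, and $Q(g_k,g_k)=-1$.
\item Every block form which vanishes on $R\times R$ is a multiple of $Q$.
\end{enumerate}
\end{proposition}

\begin{proof}
We first build a subspace $R_0$ whose vanishing block forms can be listed. Then we move it so that only $Q$ survives.

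\medskip
\noindent{\bf Step 1: The pieces.} The space $K$ will be a $Q$-orthogonal sum of pieces of two kinds.

Call a two element subset of $\{1,\ldots,5\}$ an edge, and call two edges adjacent if they share exactly one point. For each edge $e=\{j,k\}$ with $j<k$, put a copy of $\RR^3$ in $K_j$ and another in $K_k$. Let $K^e$ be their sum, and let $Q$ be the inner product on the first copy and its negative on the second. For $z\in\RR^3$ write $z_e=(z,z)\in K^e$, and let $V^e=\{z_e:z\in\RR^3\}$.

The other pieces are indexed by all $\nu=(e,e',\zeta,\zeta')$, where $e,e'$ are adjacent edges and $\zeta,\zeta'$ belong to the unit vector basis of $\RR^3$. Let $o=o(\nu)$ be the common point of $e$ and $e'$. Put one coordinate in each of the four blocks $K_j$ with $j\ne o$, and let $K^\nu\cong\RR^4$ be their span. Choose four distinct real numbers $t_j=t_{\nu j}$, $j\neq o$, so that different $\nu$ have different cross ratios (the points being ordered by $j$). On $K^\nu$ set
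\[ Q(\xi,\eta)=\sum_{j\ne o}\frac{\xi_j\eta_j}{\prod_{k\ne j,o}(t_j-t_k)}.\]
Identify a polynomial $p$ of degree at most one with $(p(t_j))_{j\ne o}\in K^\nu$, and let $V^\nu$ be the plane of these polynomials. The third divided difference of a quadratic is zero, so $Q$ vanishes on $V^\nu\times V^\nu$.

Let $V$ be the sum of all $V^e$ and $V^\nu$. Then $Q$ is non-degenerate, it vanishes on $V\times V$, and $\dim K=2\dim V$. Define $\sigma:V\to\RR^3$ by $\sigma z_e=z$ for every $e$ and $\sigma=0$ on every $V^\nu$. Let $R_0=\ker\sigma$.

\medskip
\noindent{\bf Step 2: A block form $b$ which vanishes on $R_0\times R_0$ vanishes on $V\times V$.}
There are bilinear forms $\varphi$ and $\psi$ with
\[ b(v,v')=\varphi(\sigma v,v')+\psi(v,\sigma v'),\quad v,v'\in V.\]
Put $\varphi_e(z,z')=\varphi(z,z'_e)$ and $\psi_e(z,z')=\psi(z_e,z')$. If $e$ and $d$ are disjoint edges, then $z_e$ and $z'_d$ have no block in common, so $\varphi_d+\psi_e=0$. Since there are five points, any two adjacent edges are both disjoint from a third edge. Hence adjacent edges have the same $\varphi_d$. So there is one form $\chi$ with $\varphi_e=\chi$ and $\psi_e=-\chi$ for all $e$. Subtracting $\chi(\cdot,\sigma\,\cdot)$ from $\varphi$ and adding $\chi(\sigma\,\cdot,\cdot)$ to $\psi$, we may assume that $\chi=0$.

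Now let $p\in V^\nu$ satisfy $p(t_j)=0$. Then $p$ and $z_{\{o,j\}}$ have no block in common, so $\varphi(z,p)=\psi(p,z)=0$. As $j$ varies, these $p$ span $V^\nu$. Thus $\varphi=\psi=0$.

\medskip
\noindent{\bf Step 3: Every such $b$ equals $Q(Y\cdot,\cdot)$, where $Y$ acts by one matrix $Y_e$ on both copies of $\RR^3$ in $K^e$, and by a scalar $\mu_\nu$ on $K^\nu$.}
We apply Step 2 to each ordered pair of pieces.

Two different edge pieces share at most one block, so $b$ is zero between them. On $K^e\times K^e$ with $e=\{j,k\}$ we get $b_j=-b_k$, which is the stated form. Between $K^e$ and $K^\nu$ we get an identity $\sum_j\lambda_j(z)p(t_j)=0$ with at most two terms, so the functionals $\lambda_j$ vanish.

Between $K^\nu$ and $K^{\nu'}$, write $t_j'=t_{\nu'j}$. We get an identity
\[ \sum_j\lambda_j\,p(t_j)\,q(t'_j)=0,\quad\mbox{for all }p,q\mbox{ of degree at most one,}\]
with three or four terms. We can remove any two terms by the choice of $p$ and $q$ without removing another. So a non-trivial identity has four non-zero coefficients, and it is unique up to a scalar. Number its terms $1,\ldots,4$. Let $p,q$ vanish at $t_1,t_2'$, and then at $t_2,t_1'$. Comparing the two resulting values of $\lambda_3/\lambda_4$ gives
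\[ \frac{(t_3-t_1)(t_4-t_2)}{(t_3-t_2)(t_4-t_1)}=\frac{(t'_3-t'_1)(t'_4-t'_2)}{(t'_3-t'_2)(t'_4-t'_1)}.\]
So $\nu=\nu'$, and then uniqueness shows that $b$ is a multiple of $Q$ on $K^\nu$.

\medskip
\noindent{\bf Step 4: Moving $R_0$.}
Choose an alternating form $\omega$ on $K$ with the following values. For $\nu=(e,e',\zeta,\zeta')$ and $p\in V^\nu$ with slope $p'$,
\[ \omega(z_e,p)=\langle z,\zeta\rangle p',\qquad \omega(z_{e'},p)=\langle z,\zeta'\rangle p',\qquad \omega(z_d,p)=0\ \mbox{ if }d\ne e,e'.\]
Define $\Xi$ by $Q(\xi,\Xi\eta)=\omega(\xi,\eta)$. Since $\omega$ is alternating, $\exp(s\Xi)$ preserves $Q$. Put $R_s=\exp(s\Xi)R_0$.

Every $R_s$ satisfies (1). If $R_0^\perp$ is the $Q$-orthogonal complement of $R_0$, then $Q$ is non-degenerate on the six dimensional space $R_0^\perp/R_0$ and vanishes on its three dimensional subspace $V/R_0$. So its signature there is $(3,3)$. This gives (2) for $R_0$, and hence for every $R_s$.

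Suppose (3) fails for every $s>0$. Fix a complement of $\RR Q$ in the space of block forms. It contains forms $b^{(n)}$ of norm one vanishing on $R_{s_n}\times R_{s_n}$, where $s_n\downarrow0$. We may assume $b^{(n)}\to b$. Then $b\notin\RR Q$, and $b$ is described by Step 3.

Fix $\nu=(e,e',\zeta,\zeta')$ and $z\in\RR^3$. For $j\ne o$ choose $p_j\in V^\nu$ with $p_j(t_j)=0$, so that $p_j$ has slope one when $\{o,j\}=e$, $p_j=0$ when $\{o,j\}=e'$, and $\sum_jp_j=0$. This is possible because the polynomials $t-t_j$ for the two remaining indices span $V^\nu$. Let
\[ w=\sum_{j\ne o}z_{\{o,j\}}\otimes p_j.\]
Since $(\sigma\otimes I)w=0$, we have $w\in R_0\otimes R_0$. View bilinear forms as functionals on $K\otimes K$. Every block form vanishes at $w$, since the two factors of each term have no block in common. Also, $b^{(n)}$ vanishes at $(\exp(s_n\Xi)\otimes\exp(s_n\Xi))w$. Subtracting, dividing by $s_n$ and passing to the limit,
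\begin{align*}
0&=\sum_{j\ne o}\big[b(\Xi z_{\{o,j\}},p_j)+b(z_{\{o,j\}},\Xi p_j)\big]\\
&=\sum_{j\ne o}\omega\big((Y-\mu_\nu)z_{\{o,j\}},p_j\big)=\langle (Y_e-\mu_\nu)z,\zeta\rangle.
\end{align*}
So $Y_e^T\zeta=\mu_\nu\zeta$. In the same way $Y_{e'}^T\zeta'=\mu_\nu\zeta'$. Since this holds for all $\nu$, each $Y_e$ is diagonal, and every diagonal entry of $Y_e$ equals every diagonal entry of $Y_{e'}$ whenever $e$ and $e'$ are adjacent. Hence all these entries and all the $\mu_\nu$ are equal. So $b\in\RR Q$, a contradiction.
\end{proof}

\section{Five Bases Are Enough}

Fix the objects of Proposition \ref{gadget}. Write $Q(\xi,\eta)=\langle J\xi,\eta\rangle$ with $J=J_1\oplus\cdots\oplus J_5$. Let $\pi_j$ and $\Pi$ be the orthogonal projections onto $K_j$ and $R$. Note that $\pi_jR=K_j$, since otherwise a rank one block form would vanish on $R\times R$. So $\pi_j\Pi\pi_j$ is positive definite on $K_j$. When $\FF=\CC$, we complexify all of these spaces and matrices.

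\subsection{An Operator Identity}

The vectors $f_k,g_k$ will carry the given measurement. Whatever we add to it inside $R$ is invisible to $Q$, and we use this freedom to make each block orthonormal.

\begin{theorem}\label{operator}
There is a universal constant $C$ with the following property. Let $L$ be a separable infinite dimensional Hilbert space, let $S_k,T_k:\HH\to L$, $k=1,2,3$, have norm at most one, and put
\[ \Delta=\sum_{k=1}^3(S_kS_k^*-T_kT_k^*).\]
Then for $j=1,\ldots,5$ there are operators $U_j:\HH\to L\otimes K_j$ with $U_jU_j^*=I$, and self-adjoint operators $D_j$ on $L\otimes K_j$ with $\|D_j\|\le C$, such that for every bounded operator $A$ on $L$ commuting with $\Delta$, the operator $A\otimes I$ commutes with $D_j$ and
\begin{equation}\label{identity}
\sum_{k=1}^3(S_k^*AS_k-T_k^*AT_k)=\sum_{j=1}^5U_j^*D_j(A\otimes I)U_j.
\end{equation}
If $\Delta=0$, then $D_j=I\otimes d_j$ for universal matrices $d_j$.
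\end{theorem}

\begin{proof}
For $X\in\End(K)$ let $\DD(X)=\sum_j\pi_jX\pi_j$ and $\tau(X)=\tr(JX)$, so that $\tau\circ\DD=\tau$. By Proposition \ref{gadget}, the block diagonal matrices $Y$ with $\Pi Y\Pi=0$ are exactly the multiples of $J$. By duality, $\DD$ maps $\Pi\End(K)\Pi$ onto the block diagonal matrices in the kernel of $\tau$. Put $J'=J/\tr(J^2)$. Then there is a linear map $\Lambda:\End(K)\to\Pi\End(K)\Pi$, defined over $\RR$, with
\begin{equation}\label{Lambda}
\DD(X-\Lambda X)=\tau(X)J'.
\end{equation}
Replacing $\Lambda X$ by $\frac12(\Lambda X+(\Lambda X^T)^T)$, we may assume that $\Lambda$ commutes with transposition.

Tensor $\DD$, $\tau$ and $\Lambda$ with the identity map on the bounded operators on $L$, and keep their names. Then $\Lambda$ preserves self-adjointness, and its norm is at most a constant $\kappa\ge1$ which does not depend on $L$. Identity \eqref{Lambda} still holds, with right hand side $\tau(X)\otimes J'$.

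Choose an isometry $F:\HH\to L\otimes K$ whose range is all of $L\otimes R$. This is where infinite dimensionality is used. Let $P=FF^*=I\otimes\Pi$, and define
\[ Wx=\sum_{k=1}^3(S_kx\otimes f_k+T_kx\otimes g_k).\]
The norm of $W$ is at most $\rho=\sum_k(\|f_k\|+\|g_k\|)$. For $\epsilon>0$ and a self-adjoint operator $Z=PZP$, put
\[ \Phi=(I+Z)F+\epsilon W.\]
The first term has range in $L\otimes R$. So by (1) and (2) of Proposition \ref{gadget}, for every $A$,
\begin{equation}\label{form}
\Phi^*(A\otimes J)\Phi=\epsilon^2\sum_{k=1}^3(S_k^*AS_k-T_k^*AT_k).
\end{equation}
We also have $\Phi\Phi^*=P+2Z+N(Z)$, where
\[ N(Z)=Z^2+\epsilon(I+Z)FW^*+\epsilon WF^*(I+Z)+\epsilon^2WW^*.\]
Since $\tau(A\otimes\xi\eta^T)=Q(\xi,\eta)A$ for real vectors $\xi,\eta\in K$, the same two properties give
\begin{equation}\label{trace}
\tau(N(Z))=\epsilon^2\Delta.
\end{equation}

We now choose $Z$. Let $r=1/(4\kappa)$. On the set of self-adjoint $Z=PZP$ with $\|Z\|\le r$, we have $\|N(Z)\|\le r^2+4\epsilon\rho+\epsilon^2\rho^2$, and $N$ has Lipschitz constant at most $2r+2\epsilon\rho$. So for a small enough universal $\epsilon$, the map $Z\mapsto-\frac12\Lambda N(Z)$ is a strict contraction of this set into itself. Let $Z$ be its fixed point. By \eqref{Lambda} and \eqref{trace},
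\[ \DD(\Phi\Phi^*)=\DD(P)+\epsilon^2\Delta\otimes J'.\]
In other words, the component $\Phi_j:\HH\to L\otimes K_j$ of $\Phi$ satisfies
\[ G_j:=\Phi_j\Phi_j^*=I\otimes\pi_j\Pi\pi_j+\frac{\epsilon^2}{\tr(J^2)}\,\Delta\otimes J_j.\]
Since $\|\Delta\|\le3$, we may take the universal $\epsilon$ small enough that every $G_j$ is positive and invertible. Put
\[ U_j=G_j^{-1/2}\Phi_j,\qquad D_j=\epsilon^{-2}G_j^{1/2}(I\otimes J_j)G_j^{1/2}.\]
Then $U_jU_j^*=I$, and $\|D_j\|$ has a universal bound. If $A$ commutes with $\Delta$, then $A\otimes I$ commutes with $G_j^{1/2}$, and \eqref{form} becomes \eqref{identity}. The last statement follows from the formula for $G_j$.
\end{proof}

To apply this theorem we must make $\Delta$ commute with the projections which record the outcome. We do so by adding terms which cancel in \eqref{identity} but not in $\Delta$. This is a version of the Eilenberg swindle. For both applications, fix a unitary $x\mapsto(w_1x,w_2x,\ldots)$ from $\HH$ onto $\HH\oplus\HH\oplus\cdots$, so that $w_nw_m^*=\delta_{nm}I$.

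\subsection{Frames}

\begin{proof}[Proof of Theorem \ref{A}(1)]
We may assume $B=1$. Let $L_n=\ell_2(\{i:i\ge n\})$ and $L=L_1\oplus L_2\oplus\cdots$, so the coordinates of $L$ are the pairs $(i,n)$ with $n\le i$. Let $E_i$ be the projection onto the coordinates $(i,1),\ldots,(i,i)$. Define contractions $\theta_n:\HH\to L_n$ by $\theta_nx=(\langle x,x_i\rangle)_{i\ge n}$. Let $\Sigma_n$ be the operator on $L_n$ which changes the sign of the coordinate $i=n$. Viewing $L_{n+1}$ as a subspace of $L_n$, set $T_1=0$ and
\begin{align*}
S_1x&=(\theta_1x,\,0,\,0,\ldots),\\
S_2x&=(0,\,\theta_2w_2x,\,\theta_3w_3x,\ldots), & T_2x&=(\theta_2w_2x,\,\theta_3w_3x,\ldots),\\
S_3x&=2^{-1/2}(\Sigma_n\theta_nw_nx)_{n\ge1}, & T_3x&=2^{-1/2}(\theta_nw_nx)_{n\ge1}.
\end{align*}
These are contractions. We have $\|E_iS_kx\|=\|E_iT_kx\|$ for $k=2,3$, and so
\begin{equation}\label{cancel}
\sum_{k=1}^3\big(\|E_iS_kx\|^2-\|E_iT_kx\|^2\big)=|\langle x,x_i\rangle|^2.
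\end{equation}
With $Y_n=\theta_n\theta_n^*$, we compute
\[ \Delta=\bigoplus_{n\ge1}\Big(\tfrac12Y_n+\tfrac12\Sigma_nY_n\Sigma_n-Y_{n+1}\Big).\]
The $n$th summand has the entry $\|x_n\|^2$ in its first diagonal position and is zero elsewhere. So $\Delta$ is diagonal and commutes with each $E_i$. By Theorem \ref{operator} and \eqref{cancel},
\[ |\langle x,x_i\rangle|^2=\sum_{j=1}^5\langle D_j(E_i\otimes I)U_jx,U_jx\rangle.\]
The finite dimensional space $E_iL\otimes K_j$ is invariant under $D_j$. Choose an orthonormal basis of it consisting of eigenvectors of $D_j$, and let $\UU_{ji}$ be its image under the isometry $U_j^*$. For fixed $j$ the sets $\UU_{ji}$ are disjoint and their union is orthonormal. Extend this union to an orthonormal basis $\UU_j$. Then \eqref{formula} holds, and its coefficients are eigenvalues of the $D_j$.
\end{proof}

\subsection{Operator Valued Measures}

\begin{proof}[Proof of Theorem \ref{B}(1)]
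By Naimark's theorem (see \cite{P}; the construction is the same over $\RR$), $M(S)=T^*E(S)T$, where $T:\HH\to L_0$ is an isometry and $E$ is a PVM acting on $L_0$. Since the Borel sets are countably generated, we can take $L_0$ separable. Let $L=L_0\oplus L_0\oplus\cdots$, and let $\tilde E(S)$ act as $E(S)$ on each summand. Put
\[ S_1x=(Tx,0,0,\ldots),\quad S_2x=(0,Tw_1x,Tw_2x,\ldots),\quad T_2x=(Tw_1x,Tw_2x,\ldots),\]
and $S_3=T_1=T_3=0$. Then $\Delta=0$, and for $A=\tilde E(S)$ the left side of \eqref{identity} is $M(S)$. Fix a point $\omega_0\in\Omega$ and define
\[ E_j(S)=U_j^*(\tilde E(S)\otimes I)U_j+1_S(\omega_0)(I-U_j^*U_j),\qquad C_j=U_j^*(I\otimes d_j)U_j.\]
Since $U_jU_j^*=I$, $E_j$ is a PVM commuting with $C_j$, and $M(S)=\sum_jC_jE_j(S)$. Let $\mathcal W$ consist of $0$ and the eigenvalues of $d_1,\ldots,d_5$.
\end{proof}

\section{Four Bases Are Not Enough}

Both lower bounds come from a pair of vectors $(a,b)$ for which $a+jb$ lies, exactly or nearly, in a small part of the $j$th measurement, for $j=1,2,3,4$. We will see that redundancy forces such pairs to exist, and that two of them cannot coexist.

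Define $\Theta:\HH^4\to\HH^2$ by
\[ \Theta y=\Big(\sum_{j=1}^4y_j,\ \sum_{j=1}^4jy_j\Big).\]
Let $(\gamma_1,\ldots,\gamma_4)=(-1,3,-3,1)$. Since $\sum_j\gamma_jj^k=0$ for $k=0,1,2$,
\begin{equation}\label{kernel}
\ker\Theta=\big\{(\gamma_j(a+jb))_{j=1}^4:a,b\in\HH\big\}.
\end{equation}

\begin{lemma}\label{four}
For $j=1,\ldots,4$ let $P_j$ be an orthogonal projection and let $A_j=P_jA_jP_j$ be bounded and self-adjoint. Put $A=\sum_jA_j$, and let $\Theta_P$ be the restriction of $\Theta$ to $\bigoplus_jP_j\HH$.
\begin{enumerate}
\item If $\Theta_P^*(p,q)=0$, then $y=(A_jq)_{j=1}^4$ satisfies $\Theta_Py=(Aq,-Ap)$.
\item For all $a,b,a',b'\in\HH$,
\[ \langle Aa,b'\rangle-\langle Ab,a'\rangle=\sum_{j=1}^4\big[\langle A_j(a+jb),b'\rangle-\langle b,A_j(a'+jb')\rangle\big].\]
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\Theta_P^*(p,q)=(P_j(p+jq))_j$. If this is zero then $jA_jq=-A_jp$, which gives (1). For (2), expand the right hand side.
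\end{proof}

\begin{lemma}\label{dependent}
Let $a,b,a',b'$ be vectors in a Hilbert space with $a+b\perp a'+b'$, and assume
\begin{equation}\label{det}
\langle a,x\rangle\langle x,b'\rangle=\langle b,x\rangle\langle x,a'\rangle,\quad\mbox{for all }x.
\end{equation}
Then one of the pairs $(a,b)$, $(a',b')$ is linearly dependent.
\end{lemma}

\begin{proof}
By \eqref{det}, $\langle a+b,x\rangle\langle x,b'\rangle=\langle b,x\rangle\langle x,a'+b'\rangle$. So every $x\perp a+b$ is orthogonal to $b$ or to $a'+b'$. A vector space is not a union of two proper subspaces, so $b$ or $a'+b'$ is a multiple of $a+b$. In the first case $(a,b)$ is dependent. In the second, $a'+b'=0$.
\end{proof}

\subsection{Frames}

\begin{proof}[Proof of Theorem \ref{A}(2)]
To the basis $\{e_n\}$ add one non-zero vector on each other line spanned by a finitely supported vector with coordinates in $\mathbb Q$ (or in $\mathbb Q+i\mathbb Q$ if $\FF=\CC$). Choose the added vectors to have square summable norms. This is a frame. Apply the inverse square root of its frame operator to get a Parseval frame $\{x_i\}$. It has two properties:
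\begin{enumerate}
\item[(a)] Infinitely many of the $x_i$ lie in one two dimensional subspace $\HH_0$.
\item[(b)] After deleting any finite number of the $x_i$, the scalar multiples of the others are dense in $\HH$.
\end{enumerate}

Assume that four orthonormal bases reproduce $\{x_i\}$. Let $W_{ji}=\lspan\UU_{ji}$. By \eqref{formula},
\[ \langle\,\cdot\,,x_i\rangle x_i=\sum_{j=1}^4A_{ji},\]
where $A_{ji}$ is self-adjoint with range in $W_{ji}$. Call $i$ and $i'$ {\it separated} if $W_{ji}\perp W_{ji'}$ for all $j$. By Definition \ref{rep}, each $i$ is separated from all but finitely many indices.

We claim that for each $i$ there is a non-zero $y^{(i)}\in\bigoplus_jW_{ji}$ with $\Theta y^{(i)}\in\FF x_i\oplus\FF x_i$. Let $\Theta_i$ be the restriction of $\Theta$ to this finite dimensional space. If $(x_i,0)$ is in the range of $\Theta_i$, we are done. If not, there is $(p,q)\in\ker\Theta_i^*$ with $\langle p,x_i\rangle\neq0$. Then Lemma \ref{four}(1) gives $y^{(i)}$ with
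\[ \Theta y^{(i)}=(\langle q,x_i\rangle x_i,\,-\langle p,x_i\rangle x_i)\ne0.\]

By (a), we can choose ten pairwise separated indices with $x_i\in\HH_0$. Split them into two sets $S,S'$ of five. The vectors $y^{(i)}$, $i\in S$, are orthogonal, and $\Theta$ maps them into the four dimensional space $\HH_0\oplus\HH_0$. So their span contains a non-zero element of $\ker\Theta$. By \eqref{kernel} there is a pair $(a,b)\ne(0,0)$ with
\[ a+jb\in\sum_{i\in S}W_{ji},\quad j=1,2,3,4.\]
Let $(a',b')$ be obtained in the same way from $S'$. Then $a+b\perp a'+b'$.

Let $O$ be the set of indices separated from all of $S\cup S'$. Its complement is finite. For $i\in O$, the operator $A_{ji}$ annihilates $a+jb$ and $a'+jb'$. By Lemma \ref{four}(2), equation \eqref{det} holds for $x=x_i$, and so by (b) it holds for all $x$. By Lemma \ref{dependent} we may assume $a=\alpha u$ and $b=\beta u$ for a unit vector $u$.

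There is an index $k$ such that $\alpha+j\beta\ne0$ for all $j\ne k$. For these $j$ we have $A_{ji}u=0$ whenever $i\in O$. Hence
\[ \langle u,x_i\rangle x_i=A_{ki}u\in W_{ki},\quad\mbox{for all }i\in O.\]
By (b), choose $i\in O$ with $\langle u,x_i\rangle\ne0$. Then choose $i'\in O$ separated from $i$, with $\langle u,x_{i'}\rangle\ne0$ and $\langle x_i,x_{i'}\rangle\ne0$. Now $x_i\in W_{ki}$ and $x_{i'}\in W_{ki'}$, and these spaces are orthogonal, a contradiction.
\end{proof}

\subsection{Operator Valued Measures}

Here the projections have infinite rank, so we replace the dimension count by an estimate. The example is the Gaussian embedding, a standard source of stable phase retrieval \cite{FOPT}. Let $\PP$ be the product measure on $\Omega=\FF^\NN$ for which the coordinates $\xi_n$ are standard $\FF$-valued Gaussians. Define an isometry $\Gamma:\HH\to L^2(\PP)$ and a POVM by
\[ \Gamma x=\sum_n\langle x,e_n\rangle\xi_n,\qquad M(S)=\Gamma^*1_S\Gamma.\]
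Since $\int|\Gamma x|^4\,d\PP\le3\|x\|^4$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{thin}
\|M(S)\|\le\sqrt{3\PP(S)}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{B}(2)]
Assume that $M=\sum_{j=1}^4C_jE_j$ is a weighted sum of four PVMs.

\medskip
\noindent{\bf Step 1: Approximate pairs.}
Fix a unit vector $h$. For $n\ge4$, partition $\Omega$ into $n$ sets $S$ with $\langle M(S)h,h\rangle=1/n$. The measure $\PP+\sum_j\|E_j(\cdot)h\|^2$ has total mass $5$, so it gives mass at most $10/n$ to two of these sets. Call them $S_n$ and $S_n'$. With $h_n=\sqrt n\,h$ and $M_n=M(S_n)$ we have, using \eqref{thin},
\[ \langle M_nh_n,h_n\rangle=1,\qquad \sum_{j=1}^4\|E_j(S_n)h_n\|^2\le10,\qquad \|M_nh_n\|\le\|M_n\|^{1/2}\to0.\]
Let $\Theta_n$ be the restriction of $\Theta$ to $\bigoplus_jE_j(S_n)\HH$. We claim that
\[ \inf_{\|y\|=1}\|\Theta_ny\|\to0.\]

If not, this infimum is at least some $\delta>0$ along a subsequence. Let $(p_n,r_n)$ be the orthogonal projection of $(0,h_n)$ onto the closed range of $\Theta_n$. Then
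\[ \delta\|(p_n,r_n)\|\le\|\Theta_n^*(p_n,r_n)\|=\|\Theta_n^*(0,h_n)\|\le4\sqrt{10}.\]
Put $q_n=h_n-r_n$, so that $\Theta_n^*(-p_n,q_n)=0$. By Lemma \ref{four}(1), the vector $y^{(n)}=(C_jE_j(S_n)q_n)_j$ satisfies $\Theta_ny^{(n)}=(M_nq_n,M_np_n)\to0$. Hence $y^{(n)}\to0$. But then
\[ 1-\langle r_n,M_nh_n\rangle=\langle M_nq_n,h_n\rangle=\sum_{j=1}^4\langle y^{(n)}_j,E_j(S_n)h_n\rangle\to0,\]
while the left side tends to $1$. This proves the claim.

A unit vector $y\in\HH^4$ with $\Theta y$ small is close to $\ker\Theta$. So by \eqref{kernel} there are $a_n,b_n$ with $\|a_n\|^2+\|b_n\|^2=1$ and
\begin{equation}\label{approx}
E_j(\Omega\setminus S_n)(a_n+jb_n)\to0,\quad j=1,2,3,4.
\end{equation}
Let $a_n',b_n'$ be obtained in the same way from $S_n'$. Since $S_n$ and $S_n'$ are disjoint, $\langle a_n+b_n,a_n'+b_n'\rangle\to0$.

\medskip
\noindent{\bf Step 2: One of the pairs degenerates.}
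Let $\phi_n=\Gamma a_n\,\overline{\Gamma b_n'}-\Gamma b_n\,\overline{\Gamma a_n'}$. By Lemma \ref{four}(2), \eqref{approx} and the boundedness of the $C_j$,
\[ \int_S\phi_n\,d\PP=\langle M(S)a_n,b_n'\rangle-\langle M(S)b_n,a_n'\rangle\to0,\]
uniformly over sets $S$ disjoint from $S_n\cup S_n'$. By \eqref{thin}, the same holds uniformly over subsets of $S_n\cup S_n'$. So $\phi_n\to0$ in $L^1(\PP)$.

For each $n$, embed $\lspan\{a_n,b_n,a_n',b_n'\}$ isometrically in $\FF^4$. Pass to a subsequence along which the images of the four vectors converge to $a,b,a',b'$. The joint distribution of their images under $\Gamma$ depends only on their Gram matrix. So if $g$ is a standard Gaussian vector in $\FF^4$, then
\[ \mathbb E\,\big|\langle a,g\rangle\langle g,b'\rangle-\langle b,g\rangle\langle g,a'\rangle\big|=\lim_n\|\phi_n\|_1=0.\]
Thus \eqref{det} holds on $\FF^4$, and $a+b\perp a'+b'$. By Lemma \ref{dependent} we may assume $a=\alpha u$ and $b=\beta u$, where $\|u\|=1$ and $(\alpha,\beta)\ne(0,0)$. So there are unit vectors $u_n\in\HH$ with $a_n-\alpha u_n\to0$ and $b_n-\beta u_n\to0$. Choose $k$ so that $\alpha+j\beta\ne0$ for $j\ne k$. By \eqref{approx},
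\[ E_j(\Omega\setminus S_n)u_n\to0,\quad\mbox{for all }j\ne k.\]

\medskip
\noindent{\bf Step 3: The contradiction.}
Partition $\Omega\setminus S_n$ into twelve sets $O_{n1},\ldots,O_{n12}$ of probability at most $1/12$. By \eqref{thin}, $\|M(O_{nl})\|\le\frac12$. By Step 2,
\[ M(O_{nl})u_n-C_kE_k(O_{nl})u_n\to0,\]
and the twelve vectors $C_kE_k(O_{nl})u_n$ are orthogonal. Therefore
\begin{align*}
\|M(\Omega\setminus S_n)u_n\|^2&=\sum_{l=1}^{12}\|M(O_{nl})u_n\|^2+o(1)\\
&\le\frac12\sum_{l=1}^{12}\langle M(O_{nl})u_n,u_n\rangle+o(1)\le\frac12+o(1).
\end{align*}
But $M(\Omega\setminus S_n)=I-M_n\to I$ in norm.
\end{proof}

\section{Consequences for Phase Retrieval}

Because the sets $\UU_{ji}$ in Theorem \ref{A}(1) are disjoint, passing to five bases costs only a constant factor in stability.

\begin{corollary}\label{transfer}
Let $\{x_i\}_{i=1}^\infty$ be a Bessel sequence in $\HH$ with bound $B$. There are five orthonormal bases so that for every self-adjoint trace class operator $X$,
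\[ \sum_{i=1}^\infty|\langle Xx_i,x_i\rangle|\le CB\sum_{j=1}^5\sum_{u\in\UU_j}|\langle Xu,u\rangle|.\]
In particular, for all $x,y\in\HH$,
\[ \sum_{i=1}^\infty\Big||\langle x,x_i\rangle|^2-|\langle y,x_i\rangle|^2\Big|\le CB\sum_{j=1}^5\sum_{u\in\UU_j}\Big||\langle x,u\rangle|^2-|\langle y,u\rangle|^2\Big|.\]
\end{corollary}

\begin{proof}
Applying \eqref{formula} to the eigenvectors of $X$ gives
\[ \langle Xx_i,x_i\rangle=\sum_{j=1}^5\sum_{u\in\UU_{ji}}c_{ji}(u)\langle Xu,u\rangle.\]
Take absolute values and sum over $i$. For the second inequality let $X=\langle\,\cdot\,,x\rangle x-\langle\,\cdot\,,y\rangle y$.
\end{proof}

So any two vectors, or any two positive trace class operators, which the frame tells apart are told apart by the five bases. Any bound for the recovery error on a set of signals, in terms of the $\ell_1$ distance between intensities, holds for the five bases once that distance is multiplied by $CB$.

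Phase retrieval by projections is covered as well.

\begin{corollary}
Let $\{P_i\}_{i=1}^\infty$ be orthogonal projections on $\HH$, of any ranks, and let $v_i>0$ satisfy $\sum_iv_iP_i\le BI$. There are five orthonormal bases so that for all $x,y\in\HH$,
\[ \sum_{i=1}^\infty v_i\Big|\|P_ix\|^2-\|P_iy\|^2\Big|\le CB\sum_{j=1}^5\sum_{u\in\UU_j}\Big||\langle x,u\rangle|^2-|\langle y,u\rangle|^2\Big|.\]
\end{corollary}

\begin{proof}
Multiply an orthonormal basis of $P_i\HH$ by $\sqrt{v_i}$. Together these vectors form a Bessel sequence with bound $B$, to which Corollary \ref{transfer} applies.
\end{proof}

\begin{remark}
Theorem \ref{B}(1) does the same for continuous measurements. For example, the spectrogram with a unit norm window is the density of a POVM on $\RR^2$ acting on $L^2(\RR)$. So it is a bounded signed combination of the outcome distributions of five projective measurements on $L^2(\RR)$ itself.
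\end{remark}

\begin{remark}\label{two}
We do not claim that five bases are needed for phase retrieval alone. In the real case, the question on two Riesz bases in \cite{BCCHT} is settled by the squaring argument of Thakur \cite{T}. In the real Paley--Wiener space of bandwidth $\pi$, the evaluations at $\ZZ$ and at $\ZZ+\frac12$ are given by two orthonormal bases. If $|f|=|g|$ on $\frac12\ZZ$, then $f^2-g^2$ is square integrable, has bandwidth $2\pi$, and vanishes on $\frac12\ZZ$. So $f^2=g^2$, and $f=\pm g$ by analyticity.
\end{remark}

\section{Questions Which Remain Open}

Our lower bounds concern the two kinds of formula defined in the introduction. They do not exclude other ways of processing the data.

\begin{problem}
Does the conclusion of Corollary \ref{transfer} hold with three or four orthonormal bases?
\end{problem}

In the proof of Theorem \ref{A}(1) the size of $\UU_{ji}$ grows linearly with $i$, and we have made no attempt to estimate $C$.

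\begin{problem}
Does Theorem \ref{A}(1) hold with sets $\UU_{ji}$ of bounded size? What is the best value of $C$?
\end{problem}

\end{document}
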